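# Generalized Levenberg–Marquardt method with optimal complexity without boundedness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Levenberg–Marquardt (LM) method minimizes $g(x)+h(c(x))$, where $g$ is convex, $h$ is smooth and convex, and $c$ has a Lipschitz Jacobian. Marumo, Okuno, and Takeda showed that it finds an $\varepsilon$-stationary point with $O(\varepsilon^{-2})$ Jacobian-vector products under three boundedness assumptions: $g$ is bounded below, $h$ is bounded below, and the Jacobian is bounded.

We determine the worst-case deterministic complexity when any of these assumptions are dropped and the objective remains bounded below. None of them can be dropped for free. The optimal number of products is of order $\varepsilon^{-5/2}$, $\varepsilon^{-3}$, $\varepsilon^{-13/4}$, or $\varepsilon^{-7/2}$, depending on which assumptions remain. In particular, nonlinear least squares with a Lipschitz Jacobian needs $\Theta(\varepsilon^{-3})$ products. We also determine the optimal number of Jacobian evaluations. A single LM method attains all these bounds without knowing any problem constant. It converges quadratically on zero-residual problems with quadratic growth, without being given the infima of $g$ and $h$.

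## 1 Introduction

This paper concerns the composite problem

$$
\min_{x\in\mathbb R^d}\ \{F(x):=g(x)+h(c(x))\},\tag{1.1}
$$

in which $g$ is proper, closed, and convex, $h:\mathbb R^n\to\mathbb R$ is convex with a Lipschitz gradient, and $c:\mathbb R^d\to\mathbb R^n$ has a Lipschitz Jacobian. At an iterate $x_k$, the generalized *Levenberg–Marquardt (LM) method*, or prox-linear method, chooses a damping parameter $\mu>0$ and approximately solves

$$
\min_{x}\ \Big\{\bar F_{k,\mu}(x):=g(x)+h\big(c(x_k)+\nabla c(x_k)(x-x_k)\big)+\frac\mu2\|x-x_k\|^2\Big\}.\tag{1.2}
$$

Its cost is measured in two ways. The *iteration complexity* counts evaluations of the full Jacobian. The *oracle complexity* counts Jacobian-vector products and operations of similar cost.

Marumo, Okuno, and Takeda [10] obtained $O(\varepsilon^{-2})$ bounds for both measures, together with local quadratic convergence. Their damping is proportional to $\sqrt{F(x_k)-g^*-h^*}$, where $g^*$ and $h^*$ are known lower bounds on $g$ and $h$. Their analysis also assumes that $\nabla c(x_k)$ stays bounded. It therefore rests on three boundedness assumptions, which we call (G), (H), and (J).

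Each of these fails in ordinary problems. The Jacobian of matrix factorization is Lipschitz but unbounded. A quadratic penalty function $f(x)+\frac12\|r(x)\|^2$ has the form (1.1) with $c=(f,r)$ and $h(s,y)=s+\frac12\|y\|^2$, and this $h$ is unbounded below. If $f$ is linear, it can be moved into $g$, but then $g$ is unbounded below.

In smooth nonconvex optimization, Lipschitz derivatives and a lower bound on the objective suffice for the rate $\varepsilon^{-2}$. One might therefore expect (G), (H), and (J) to be mere conveniences of the proof. We ask: *what is the complexity of (1.1) when they are removed and only $F$ is bounded below?*

### Our contribution

We answer this question for all eight subsets of the three assumptions. Define

$$
b:=\begin{cases}0&\text{with (J)},\\ 1&\text{without (J)},\end{cases}
\qquad
a:=\begin{cases}0&\text{with (G) and (H)},\\ 1/2&\text{with (H), without (G)},\\ (1+b)/2&\text{without (H)}.\end{cases}\tag{1.3}
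$$

- **Iteration and oracle complexity.** One LM method finds an $\varepsilon$-stationary point with
$$
O\big(\varepsilon^{-2-a}\big)\ \text{Jacobian evaluations}\qquad\text{or}\qquad O\big(\varepsilon^{-2-\max\{a,\ a/2+b\}}\big)\ \text{oracle calls}.\tag{1.4}
$$
It needs no problem constants and no target accuracy, and it is not told which assumptions hold.

- **Lower bounds.** In every case, no deterministic algorithm improves on either order in (1.4). The hard instances are least-squares problems and quadratic penalty functions.

- **Local convergence.** On zero-residual problems with quadratic growth, the same method drives its stationarity residual to zero quadratically. It does not use $\inf g$ or $\inf h$.

The exponents have a common source. A descent method may travel a distance of order $1/\varepsilon$ before it meets an $\varepsilon$-stationary point. Over this distance the Jacobian can grow to $\varepsilon^{-b}$. The multiplier $\nabla h(c(x))$, which controls the nonconvexity of $F$, can grow to $\varepsilon^{-a}$ even though $F$ decreases. Our lower bounds show that an instance can force every deterministic algorithm to work where both quantities are this large.

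**Paper organization.** Section 2 discusses earlier work, and Section 3 presents the method. Sections 4 and 5 give the upper and lower bounds. Section 6 treats local convergence, and Section 7 concludes. Auxiliary proofs are in the appendices.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. An *absolute* constant depends on nothing, not even the dimension.

## 2 Comparison with existing methods

**Table 1.** Complexity of finding an $\varepsilon$-stationary point of (1.1).

| Assumptions kept | #Jacobian (this work) | #Oracle (this work) | #Oracle (earlier) |
|---|---|---|---|
| (G), (H), (J) | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ [10] |
| (J) and at most one of (G), (H) | $\Theta(\varepsilon^{-5/2})$ | $\Theta(\varepsilon^{-5/2})$ | $O(\varepsilon^{-3})$ † |
| (G), (H) | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-3})$ | $O(\varepsilon^{-4})$ † |
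| (H) only | $\Theta(\varepsilon^{-5/2})$ | $\Theta(\varepsilon^{-13/4})$ | $O(\varepsilon^{-4})$ † |
| (G) only, or none | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-7/2})$ | $O(\varepsilon^{-4})$ † |

† For affine $g$, by specializing [16, Theorem 3]; see Section 2.3.

### 2.1 Methods for least squares

Conditions (G) and (H) hold automatically for least squares. Bounds of order $\varepsilon^{-2}$, up to logarithms, appear in [4, 9, 13] under a bounded Jacobian. A parameter-free Gauss–Newton method based on higher-order regularization is given in [11]. Quadratic convergence under an error bound goes back to [14].

Yudin and Gasnikov [15] recently showed that $\Theta(\varepsilon^{-2})$ Jacobian evaluations are optimal for Gauss–Newton-type methods. They measure stationarity by the length of a model step and do not bound the Jacobian. Their result is thus a counterpart of the Jacobian count in the third row of Table 1. That row shows that the count of products has a larger exponent.

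### 2.2 Methods for convex $h$

Drusvyatskiy and Paquette [7] assume that $h$ is Lipschitz, which bounds the multiplier directly. Their oracle bound also involves a bound on the Jacobian. The work [10], which is the closest to ours, replaces the Lipschitz assumption by (G) and (H). Its quadratic convergence result requires the exact infima of $g$ and $h$ as input.

### 2.3 Methods for locally smooth functions

Zhang and Hong [16] confine a gradient method to a ball of radius $O(1/\varepsilon)$. They obtain the bound $O(L\varepsilon^{-2})$, where $L$ is the Lipschitz constant of the gradient on that ball. For (1.1) with affine $g$, we have $L=O(\varepsilon^{-1})$ under (J) and $L=O(\varepsilon^{-2})$ in general. This gives the entries marked † in Table 1.

### 2.4 Our results in comparison with previous work

To our knowledge, the tight exponents above $2$ in Table 1 are new. In the first row, we also remove a logarithmic factor from the bound of [10] (Remark 4.4).

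Several tools come from earlier work:

- The inexactness criterion and the outline of the local analysis follow [10].
- Bounding the distance travelled by the decrease of the objective is the idea of [16].
- Damping by a gradient norm is classical; see, e.g., [1].
- Our subproblem solver is a version of accumulative regularization [2, 8].
- Our hard instances contain chain functions of the types developed in [5, 6, 17]. A chain is placed in a single residual in [15].

The main new ingredients are a descent lemma that needs a lower bound only on $F$ (Lemma 3.1) and the construction in Section 5.2. The latter embeds a chain whose curvature diverges as $\varepsilon\to0$ into an instance whose constants stay fixed, without creating easy stationary points.

## 3 Our generalized Levenberg–Marquardt method

### 3.1 Notation

Write $H:=h\circ c$ and $F^*:=\inf F$. Let $\bar H_{k,\mu}$ be the smooth part of (1.2), so that $\bar F_{k,\mu}=g+\bar H_{k,\mu}$. A point $x$ is *$\varepsilon$-stationary* if $\|p+\nabla H(x)\|\le\varepsilon$ for some $p\in\partial g(x)$. For an iterate $x_k$, put

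$$
J_k:=\nabla c(x_k),\quad \lambda_k:=\|\nabla h(c(x_k))\|,\quad \delta_k:=F(x_k)-F^*,\quad \ell_k:=L_c\big(\lambda_k+\sqrt{L_h\delta_k}\big),
$$

with $L_c$ and $L_h$ as below.

A *Jacobian call* returns $(c(x),\nabla c(x))$. A *product call* returns $(c(x),\nabla c(x)u,\nabla c(x)^\top v)$ for given $x,u,v$. Our upper bounds on oracle calls count product calls and all evaluations of $g$, its proximal map, $h$, and $\nabla h$. Our lower bounds count only calls to $c$.

### 3.2 Assumptions on problem (1.1)

Fix positive constants $L_h,L_c,D,G,\Lambda,\sigma,\Delta$. The following is assumed throughout.

**Assumption 1.**

- (a) $g$ is proper, closed, and convex. The function $h$ is convex, and $\nabla h$ is $L_h$-Lipschitz.
- (b) $c$ is continuously differentiable, and $\nabla c$ is $L_c$-Lipschitz on $\operatorname{dom}g$.
- (c) $F(x_0)-F^*\le D$.
- (d) A subgradient $p_0\in\partial g(x_0)$ is given, and $\|p_0\|\le G$, $\|\nabla h(c(x_0))\|\le\Lambda$, $\|\nabla c(x_0)\|\le\sigma$.

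Part (d) concerns only the starting point. A pair $(x_0,p_0)$ can always be obtained by one proximal step on $g$. The three optional assumptions are:

- **(G)** $g(x_0)-\inf g\le\Delta$.
- **(H)** $h(c(x_0))-\inf h\le\Delta$.
- **(J)** $\|\nabla c(x)\|\le\sigma$ for all $x\in\operatorname{dom}g$.

Each subset of these defines a *problem class*. It consists of all instances, in all dimensions, that satisfy Assumption 1 and the chosen conditions. Its exponents $a,b$ are given by (1.3).

### 3.3 Algorithm

We solve (1.2) until we have a pair $(x,p)$ with

$$
p\in\partial g(x),\qquad \|p+\nabla\bar H_{k,\mu}(x)\|\le\frac\mu2\|x-x_k\|.\tag{3.1}
$$

> **Algorithm 1** (generalized LM method)
>
> **Input:** $x_0$, $p_0\in\partial g(x_0)$, and any $\rho>0$.
>
> Set $\nu_0:=\|p_0+\nabla H(x_0)\|$, $\tau\leftarrow\nu_0$, and $\mu\leftarrow\rho\tau$. For $k=0,1,\dots$, as long as $\tau>0$:
>
> 1. Find $(x,p)$ satisfying (3.1) by Algorithm 2. Set $\nu\leftarrow\|p+\nabla H(x)\|$.
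> 2. Test the following two conditions. If either fails, set $\mu\leftarrow2\mu$ and return to Step 1.
>    - (T1) $F(x)\le F(x_k)-\frac\mu4\|x-x_k\|^2$.
>    - (T2) $\nu\le\tau/2$ or $\mu\|x-x_k\|\ge\tau/8$.
> 3. Set $(x_{k+1},p_{k+1},\nu_{k+1},\mu_k,\tau_k):=(x,p,\nu,\mu,\tau)$.
> 4. If $\nu\le\tau/2$, set $\tau\leftarrow\nu$ and $\mu\leftarrow\rho\nu$.

We call an execution of Step 1 a *trial*, and a maximal run of iterations with the same $\tau$ a *stage*. Every stage starts at a $\tau$-stationary point. Test (T2) will bound the distance travelled, and the reset in Step 4 will give quadratic convergence.

The descent lemma of [10] bounds the model from below by $g^*+h^*$. Here the undamped model may be unbounded below. We show instead that an excessive predicted decrease would make some fraction of the step fall below $F^*$.

**Lemma 3.1.** *A trial in iteration $k$ passes (T1) if $\mu\ge8\ell_k$. It passes both tests if, in addition, $\mu\ge\sqrt{L_cL_h\|J_k\|\tau}$.*

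*Proof.* Put

$$
u:=x-x_k,\quad y:=c(x_k),\quad w:=y+J_ku,\quad e:=c(x)-w,\quad P:=F(x_k)-g(x)-h(w).
$$

We first derive two estimates that hold for every $\mu>0$. By (3.1), the vector $\xi:=p+J_k^\top\nabla h(w)+\mu u$ has norm at most $\mu\|u\|/2$. Hence $\langle\mu u-\xi,u\rangle\ge\mu\|u\|^2/2$. Adding the subgradient inequality for $g$ at $x$ to the left inequality of (A.1) at $w$ gives

$$
P\ge\frac\mu2\|u\|^2+\frac1{2L_h}\|\nabla h(w)-\nabla h(y)\|^2.\tag{3.2}
$$

Next,

$$
p+\nabla H(x)=\xi-\mu u+(\nabla c(x)-J_k)^\top\nabla h(c(x))+J_k^\top\big(\nabla h(c(x))-\nabla h(w)\big).
$$

Since $\|e\|\le L_c\|u\|^2/2$ by (A.3), it follows that

$$
\nu\le\Big(\frac32\mu+L_c\|\nabla h(c(x))\|\Big)\|u\|+\frac{L_cL_h\|J_k\|}2\|u\|^2.\tag{3.3}
$$

Now let $\mu\ge8\ell_k$. We claim that $P\le4\delta_k$. Suppose not, and choose $\delta\in(\delta_k,P/4)$ so close to $\delta_k$ that $L_c(\lambda_k+\sqrt{L_h\delta})\le\mu$. Put $s:=2\delta/P<1/2$ and write

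$$
c(x_k+su)=y+sJ_ku+e_s=sw+(1-s)\Big(y+\frac{e_s}{1-s}\Big).
$$

By (A.3) and (3.2), $\|e_s\|\le L_cs^2P/\mu\le L_c\delta/\mu$. The convexity of $g$ and $h$ and the right inequality of (A.1) give

$$
\begin{aligned}
F(x_k+su)&\le F(x_k)-sP+\lambda_k\|e_s\|+L_h\|e_s\|^2\\
&\le F(x_k)-2\delta+\delta\Big(\frac{L_c\lambda_k}\mu+\frac{L_c^2L_h\delta}{\mu^2}\Big)\le F(x_k)-\delta<F^*.
\end{aligned}
$$

This contradiction proves the claim.

The claim and (3.2) yield

$$
\|\nabla h(w)\|\le\lambda_k+\sqrt{8L_h\delta_k},\qquad L_h\|e\|\le\frac{4L_hL_c\delta_k}\mu\le\frac12\sqrt{L_h\delta_k}.
$$

Thus $\|\nabla h\|\le4\ell_k/L_c\le\mu/(2L_c)$ on the segment from $w$ to $c(x)$. Consequently,

$$
F(x)\le F(x_k)-P+\frac\mu{2L_c}\|e\|\le F(x_k)-\frac\mu4\|u\|^2,
$$

which is (T1). Finally, suppose that $\mu\|u\|<\tau/8$ and $\mu^2\ge L_cL_h\|J_k\|\tau$. Then (3.3) gives $\nu\le\tau/4+\tau/128<\tau/2$, so (T2) holds. ∎

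### 3.4 Accelerated method for the subproblem

The following procedure guesses the smoothness constant of (1.2). For each guess, it runs FISTA [3] on a sequence of increasingly regularized problems.

> **Algorithm 2** (solver for (1.2))
>
> For $j=0,1,\dots$:
>
> 1. Set $L:=4^j\mu$ and $z_0:=x_k$.
> 2. For $i=0,\dots,j$, obtain $z_{i+1}$ by running $2^{j-i+8}$ steps of FISTA from $z_i$, with step size $1/(4L)$ and nonsmooth part $g$, on
> $$\Phi_i:=\bar F_{k,\mu}+\sum_{l=1}^i\frac{4^l\mu}2\|\cdot-z_l\|^2.$$
> 3. With $z:=z_{j+1}$, set $x:=\operatorname{prox}_{g/L}\big(z-\nabla\bar H_{k,\mu}(z)/L\big)$ and $p:=L(z-x)-\nabla\bar H_{k,\mu}(z)$.
> 4. If (3.1) holds, return $(x,p)$.

**Proposition 3.2.** *A trial uses at most $C\big(1+\|J_k\|\sqrt{L_h/\mu}\big)$ oracle calls, where $C$ is absolute.*

*Proof.* See Appendix B. ∎

If full Jacobians are available, a trial needs only one new Jacobian call, at the trial point $x$.

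## 4 Iteration and oracle complexity

### 4.1 Notation

Let $\bar\nu:=G+\sigma\Lambda$, so that $\nu_0\le\bar\nu$. For $0<\tau\le\bar\nu$, define

$$
R(\tau):=\frac{32D}\tau+\frac1{8\rho}\log_2\frac{\bar\nu}\tau,\qquad
S(\tau):=\begin{cases}\sigma&\text{with (J)},\\ \sigma+L_cR(\tau)&\text{without (J)},\end{cases}
$$

$$
E_g(\tau):=\begin{cases}\Delta&\text{with (G)},\\ GR(\tau)&\text{without (G)},\end{cases}\qquad
E_h(\tau):=\begin{cases}\Delta&\text{with (H)},\\ \Lambda S(\tau)R(\tau)&\text{without (H)},\end{cases}
$$

and

$$
\begin{aligned}
M(\tau)&:=\Lambda+\sqrt{2L_h\big(E_g(\tau)+E_h(\tau)\big)},\\
\bar\mu(\tau)&:=\rho\tau+16L_c\big(M(\tau)+\sqrt{L_hD}\big)+2\sqrt{L_cL_hS(\tau)\tau}.
\end{aligned}
$$

The functions $S(\tau)$, $M(\tau)$, and $\bar\mu(\tau)/\tau$ are nonincreasing. As $\tau\to0$,

$$
S(\tau)=O(\tau^{-b}),\qquad M(\tau)=O(\tau^{-a}),\qquad \bar\mu(\tau)=O(\tau^{-a}).\tag{4.1}
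$$

Call iteration $k$ *long* if $\mu_k\|x_{k+1}-x_k\|\ge\tau_k/8$, and *short* otherwise. By (T2), a short iteration ends its stage. By (T1), a long iteration satisfies

$$
F(x_k)-F(x_{k+1})\ge\frac{\tau_k}{32}\|x_{k+1}-x_k\|\ge\frac{\tau_k^2}{256\mu_k}.\tag{4.2}
$$

### 4.2 Complexity results

**Lemma 4.1.** *For every iteration $k$,*

$$
\|x_k-x_0\|\le R(\tau_k),\qquad\|J_k\|\le S(\tau_k),\qquad\lambda_k\le M(\tau_k).
$$

*Proof.* The sequence $(\tau_k)$ is nonincreasing. By (4.2), the long steps before iteration $k$ therefore have total length at most $32D/\tau_k$. A short step has length at most $1/(8\rho)$, because $\mu\ge\rho\tau$ always holds. There are at most $\log_2(\bar\nu/\tau_k)$ earlier short steps. This proves the first bound.

It follows that $\|\nabla c\|\le S(\tau_k)$ on the segment $[x_0,x_k]$. This gives the second bound, and also $\|c(x_k)-c(x_0)\|\le S(\tau_k)R(\tau_k)$.

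Since $F(x_k)\le F(x_0)$ and $p_0\in\partial g(x_0)$,

$$
h(c(x_k))-h(c(x_0))\le g(x_0)-g(x_k)\le E_g(\tau_k).
$$

With (H), inequality (A.2) gives $\lambda_k^2\le2L_h(E_g(\tau_k)+\Delta)$. Without (H), inequality (A.1) gives

$$
\frac{\|\nabla h(c(x_k))-\nabla h(c(x_0))\|^2}{2L_h}\le E_g(\tau_k)+\Lambda\|c(x_k)-c(x_0)\|\le E_g(\tau_k)+E_h(\tau_k).
$$

In both cases $\lambda_k\le M(\tau_k)$. ∎

**Lemma 4.2.** *Every trial in a stage with value $\tau$ has $\rho\tau\le\mu\le\bar\mu(\tau)$.*

*Proof.* Each trial value is either $\rho\tau$ or twice a value rejected in the same stage. By Lemmas 3.1 and 4.1, a rejected value is less than the larger of $8L_c(M(\tau)+\sqrt{L_hD})$ and $\sqrt{L_cL_hS(\tau)\tau}$. ∎

**Theorem 4.3 (Iteration and oracle complexity).** *Fix a problem class and $\rho>0$, and let $0<\varepsilon\le\min\{\bar\nu,1/2\}$. Algorithm 1 reaches an $\varepsilon$-stationary point*

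*(a) within*

$$
\frac{256D\,\bar\mu(\varepsilon)}{\varepsilon^2}+O(\log^2\varepsilon^{-1})=O(\varepsilon^{-2-a})
$$

*trials, and*

*(b) within*

$$
\frac{CD}{\varepsilon^2}\Big(\bar\mu(\varepsilon)+S(\varepsilon)\sqrt{L_h\bar\mu(\varepsilon)}\Big)+O(\varepsilon^{-3/2}\log^2\varepsilon^{-1})=O\big(\varepsilon^{-2-\max\{a,\,a/2+b\}}\big)
$$

*oracle calls. Here $C$ is absolute, and the other hidden constants depend only on $\rho$ and the constants of the class.*

*Proof.* It suffices to count the work done while $\tau>\varepsilon$. There are $O(\log\varepsilon^{-1})$ such stages. Each has at most one short iteration. By Lemma 4.2, each has at most $\log_2(\bar\mu(\varepsilon)/(\rho\varepsilon))=O(\log\varepsilon^{-1})$ rejected trials. This accounts for $O(\log^2\varepsilon^{-1})$ trials. By Proposition 3.2, each of them costs $O(1+S(\varepsilon)\varepsilon^{-1/2})=O(\varepsilon^{-3/2})$ calls.

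It remains to count the accepted trials of long iterations. For these, (4.2) and Lemma 4.2 give

$$
1\le256\,\frac{\bar\mu(\varepsilon)}{\varepsilon^2}\big(F(x_k)-F(x_{k+1})\big).
$$

Similarly,

$$
\begin{aligned}
1+\|J_k\|\sqrt{L_h/\mu_k}
&\le256\,\frac{\mu_k+S(\tau_k)\sqrt{L_h\mu_k}}{\tau_k^2}\big(F(x_k)-F(x_{k+1})\big)\\
&\le256\,\frac{\bar\mu(\varepsilon)+S(\varepsilon)\sqrt{L_h\bar\mu(\varepsilon)}}{\varepsilon^2}\big(F(x_k)-F(x_{k+1})\big).
\end{aligned}
$$

The decreases sum to at most $D$. Proposition 3.2 and (4.1) complete the proof. ∎

**Remark 4.4.** Under (G), (H), and (J), we may take $\Lambda\le\sqrt{2L_h\Delta}$ and $D\le2\Delta$. For small $\varepsilon$, the oracle bound is then an absolute multiple of

$$
\frac{L_c\sqrt{L_h\Delta}\,D}{\varepsilon^2}\sqrt\kappa,\qquad\kappa:=1+\frac{\sqrt{L_h}\,\sigma^2}{L_c\sqrt\Delta}.
$$

The corresponding bound in [10] has $1+\sqrt\kappa\log\kappa$ in place of $\sqrt\kappa$, and it requires an input parameter of order $L_c\sqrt{L_h}$. Ours holds for every $\rho$. As in [10], only the Jacobians at the iterates need to be bounded in this case.

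## 5 Lower bounds on iteration and oracle complexity

A *deterministic algorithm* receives $\varepsilon$, the constants of the class, $x_0$, $p_0$, and complete descriptions of $g$ and $h$. Its queries to $c$ and its output are arbitrary functions of these data and the previous answers.

**Theorem 5.1 (Lower bounds).** *For every problem class there are $\gamma_0,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and consider a deterministic algorithm that accesses $c$ through either*

*(a) at most $\gamma_0\varepsilon^{-2-a}$ Jacobian calls, or*

*(b) at most $\gamma_0\varepsilon^{-2-\max\{a,\,a/2+b\}}$ product calls.*

*Then its output fails to be $\varepsilon$-stationary on some instance of the class.*

### 5.1 Chain functions

Let $\mathbf e_i$ denote the coordinate vectors of $\mathbb R^T$. Put $\mathcal E_j:=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_j\}$ and $\mathcal E_0:=\{0\}$.

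**Lemma 5.2.** *There is an absolute constant $C_0$ such that, for every integer $T\ge1$ and real $m\ge1$, there is a function*

$$
q(y)=\tfrac12\|Ay-\beta\mathbf e_1\|^2+\varphi(y),\qquad y\in\mathbb R^T,
$$

*with the following properties.*

- *(a) $A\in\mathbb R^{T\times T}$ is lower bidiagonal, $\|A\|\le3m$, and $|\beta|\le m$. If $m=1$, then $A=0$ and $\beta=0$.*
- *(b) $-C_0T\le\varphi\le0$, $\|\nabla\varphi\|\le C_0\sqrt T$, and $\nabla\varphi$ is $C_0$-Lipschitz.*
- *(c) If $y\in\mathcal E_{j-1}$, then $\nabla\varphi(y)\in\mathcal E_j$.*
- *(d) If $y_T=0$, then $\|\nabla q(y)\|\ge\sqrt m/10$.*

*Proof.* See Appendix C.1. ∎

### 5.2 Hard instances

Fix an integer $R\ge2$, which will be of order $1/\varepsilon$. Put

$$
\ell:=R^a,\qquad
m:=\begin{cases}R/\sqrt\ell&\text{for product calls without (J)},\\1&\text{otherwise},\end{cases}
\qquad T:=\lfloor\ell mR^2\rfloor.\tag{5.1}
$$

The variable is $x=(t,z)\in\mathbb R\times\mathbb R^{3T}$, and $x_0=0$. Let $U,V\in\mathbb R^{3T\times T}$ have orthonormal columns, to be chosen later. Define

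$$
\psi(x):=\frac{\|x\|^2}{R^2+\|x\|^2},\qquad W(x):=\psi(x)z,\qquad Y(x):=\sqrt{\ell T}\,U^\top W(x).
$$

The Jacobian of $W$ vanishes at the origin and reaches order one at distance $R$. This lets the Jacobian of $c$ grow while remaining Lipschitz.

Let $r(s):=\sqrt{1+s^2}-s$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Set

$$
Q(x):=(1+t^2)^a+r(t/R)+C_0+\chi(t/R)\frac{\varphi(Y(x))}T,
$$

so that $Q(x)\ge(1+t^2)^a\ge1$. The two residual blocks are

$$
c^{(1)}(x):=\frac1{\sqrt T}V\big(AY(x)-\beta\mathbf e_1\big),\qquad c^{(2)}(x):=\sqrt{2Q(x)}.
$$

Let $\pi(t)$ be $0$, $t$, or $t^2$ according as $a=0$, $1/2$, or $1$. The instance is specified as follows.

| Class | $g(x)$ | $h$ | $c(x)$ |
|---|---|---|---|
| with (G) and (H) | $0$ | $\frac12\Vert\cdot\Vert^2$ | $(c^{(1)},c^{(2)})$ |
| with (H), without (G) | $-t$ | $\frac12\Vert\cdot\Vert^2$ | $(c^{(1)},c^{(2)})$ |
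| without (H) | $0$ | $(y,s)\mapsto\frac12\Vert y\Vert^2+s$ | $(c^{(1)},c^{(2)},-\pi(t))$ |

In all three cases,

$$
F(x)=\frac{\frac12\|AY(x)-\beta\mathbf e_1\|^2+\chi(t/R)\varphi(Y(x))}T+r(t/R)+\big[(1+t^2)^a-\pi(t)\big]+C_0.\tag{5.2}
$$

The bracket equals $1$ or $r(t)$, so it is positive and nonincreasing. The term $-\pi(t)$ thus offsets the growth of the residual $c^{(2)}$ to size $\ell$. A residual of that size can carry a chain of curvature $\ell$ while its own curvature stays bounded.

**Lemma 5.3.** *For all $U$ and $V$, the instance satisfies Assumption 1 and the optional assumptions of its class, with all seven constants replaced by one absolute constant $C_1$.*

*Proof.* See Appendix C.2. ∎

Queries are unrestricted, so we must exclude easy stationary points in the entire space. The radial form of $\psi$ makes this possible: from any point, one can increase $t$ at bounded speed while keeping $W$ fixed.

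**Lemma 5.4.** *If $z$ is orthogonal to the last column of $U$, then $\|\nabla F(t,z)\|\ge1/(20R)$ for every $t$.*

*Proof.* Write $\psi=\psi(x)$ and $\psi':=R^2/(R^2+\|x\|^2)^2$. Then $\nabla\psi(x)=2\psi'x$ and $\psi\ge\psi'\|x\|^2$.

*Case $t\ge R$.* Here $\chi(t/R)=1$ and $\psi\ge1/2$. By (5.2),

$$
\nabla_zF(x)=\sqrt{\ell/T}\,\big(\psi I+2\psi'zz^\top\big)U\nabla q(Y(x)).
$$

The matrix in parentheses is symmetric with eigenvalues at least $1/2$. The last coordinate of $Y(x)$ is zero. Lemma 5.2(d) and (5.1) therefore give

$$
\|\nabla F(x)\|\ge\frac1{20}\sqrt{\frac{\ell m}T}\ge\frac1{20R}.
$$

*Case $t<R$.* Put

$$
v:=(1,-\alpha z),\qquad\alpha:=\frac{2t\psi'}{\psi+2\psi'\|z\|^2},
$$

with $\alpha:=0$ if $x=0$. Then

$$
\nabla W(x)v=\big[2\psi'\cdot(t-\alpha\|z\|^2)-\alpha\psi\big]z=0.
$$

For $x\ne0$ we have $|\alpha|\|z\|\le2|t|\|z\|/\|x\|^2\le1$. Hence $\|v\|\le\sqrt2$.

Differentiate (5.2) along $v$. The vector $Y$ does not change, the bracket is nonincreasing, $\chi'\ge0$, and $\varphi\le0$. Since $r$ is convex,

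$$
\langle\nabla F(x),v\rangle\le\frac{r'(t/R)}R\le\frac{r'(1)}R<-\frac1{4R}.
$$

Thus $\|\nabla F(x)\|\ge1/(4\sqrt2R)$. ∎

### 5.3 Proof of Theorem 5.1

We use a resisting oracle in both the domain and the range of $c$. Suppose the algorithm makes at most $T-1$ calls. Add dummy calls if necessary, and regard the output as the point of query $T$.

Write query $j$ as $(x^j,u^j,v^j)$, with $u^j=0$ and $v^j=0$ for a Jacobian call. Let $z^j$ and $\hat u^j$ be the $z$-parts of $x^j$ and $u^j$. Let $\hat v^j$ be the part of $v^j$ that multiplies $c^{(1)}$. After receiving query $j$, choose the $j$th columns of $U$ and $V$ as unit vectors with

$$
\begin{aligned}
U_j&\perp U_1,\dots,U_{j-1},\ z^1,\dots,z^j,\ \hat u^1,\dots,\hat u^j,\\
V_j&\perp V_1,\dots,V_{j-1},\ \hat v^1,\dots,\hat v^j.
\end{aligned}
$$

This is possible in dimension $3T$.

We check that the answer to query $j$ does not depend on the columns chosen later. Both $W(x^j)$ and $\nabla W(x^j)u^j$ lie in $\operatorname{span}\{z^j,\hat u^j\}$. Hence, for any later choices made by this rule,

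$$
Y(x^j),\quad\nabla Y(x^j)u^j,\quad V^\top\hat v^j\ \in\ \mathcal E_{j-1},
$$

and these vectors are determined by the columns already chosen. By Lemma 5.2(a) and (c),

$$
AY(x^j)-\beta\mathbf e_1,\quad A\nabla Y(x^j)u^j,\quad A^\top V^\top\hat v^j,\quad\nabla\varphi(Y(x^j))\ \in\ \mathcal E_j.
$$

So the answer to a product call involves only the first $j$ columns of $U$ and $V$. When $m=1$, we have $c^{(1)}=0$, and the same is true of the full Jacobian.

The final matrices therefore define one instance that is consistent with every answer. Since $z^T\perp U_T$, Lemma 5.4 shows that the gradient norm at the output is at least $1/(20R)$.

To meet the prescribed constants, replace $(g,h,c)$ by $(\eta g(\eta\,\cdot),\ \eta h,\ c(\eta\,\cdot))$. This multiplies each of the seven constants by $\eta$ or $\eta^2$, and it multiplies gradients of $F$ by $\eta^2$. Calls to the scaled and unscaled instances simulate each other. By Lemma 5.3, a small $\eta>0$ depending only on the class puts the scaled instance in the class.

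Take $R:=\lfloor\eta^2/(40\varepsilon)\rfloor$, which is at least $2$ for small $\varepsilon$. The gradient norm at the output is then at least $2\varepsilon$. Finally, (5.1) gives $T=\lfloor R^{3+a/2}\rfloor$ for product calls without (J), and $T=\lfloor R^{2+a}\rfloor$ otherwise. These are the claimed orders. ∎

**Remark 5.5 (Least squares).** Let $g=0$, $h=\frac12\|\cdot\|^2$, and $F(x_0)\le\Delta$, without (J). For sufficiently small $\varepsilon$, the optimal number of products is, up to absolute constants,

$$
L_c^{3/2}\Delta^{9/4}\varepsilon^{-3}.
$$

The upper bound is Theorem 4.3(b) with $L_h=1$, $D=\Delta$, and $\Lambda=\sqrt{2\Delta}$. For the lower bound, use the scaling $s_1c(s_2\,\cdot)$ with $s_1^2=\Delta/C_1$ and $s_1s_2^2=L_c/C_1$. Then $R$ is of order $s_1^2s_2/\varepsilon$, that is, of order $L_c^{1/2}\Delta^{3/4}/\varepsilon$. The initial Jacobian is $O(1/R)$, so it eventually satisfies any prescribed bound $\sigma$.

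## 6 Local convergence under quadratic growth

### 6.1 Assumptions

If Algorithm 1 stops, its last iterate is stationary. Suppose it does not stop. We use the assumptions of the quadratic convergence result in [10].

**Assumption 2.**

- (a) $F(x_k)\to\inf g+\inf h$, and $X^*:=\operatorname{argmin}F$ is nonempty.
- (b) $\sup_k\|J_k\|<\infty$.
- (c) For some $\gamma>0$ and all large $k$, $\frac\gamma2\operatorname{dist}(x_k,X^*)^2\le\delta_k$.

Part (a) implies $F^*=\inf g+\inf h$. The algorithm is not given this value.

### 6.2 Convergence result

**Theorem 6.1 (Quadratic convergence).** *Under Assumptions 1 and 2, every sufficiently late iteration consists of one trial. The iterates converge to a point $x^*\in X^*$, and*

$$
\nu_{k+1}=O(\nu_k^2),\qquad F(x_k)-F^*=O(\nu_k^2),\qquad\|x_k-x^*\|=O(\nu_k).
$$

*Proof.* See Appendix D. ∎

The residual thus converges Q-quadratically, while the iterates and objective values converge R-quadratically. The result in [10] is Q-quadratic in the objective values, but it needs the two infima as input.

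## 7 Conclusion

We determined the deterministic complexity of problem (1.1), in Jacobian evaluations and in Jacobian-vector products, under every combination of the three boundedness assumptions of [10]. The rate $\varepsilon^{-2}$ for products holds exactly when all three are kept. One LM method is optimal in every case and retains local quadratic convergence.

As is usual for dimension-free bounds, the hard instances depend on $\varepsilon$. A fixed problem with a bounded sublevel set still admits an $O(\varepsilon^{-2})$ bound, with a constant that depends on that set. Whether randomization can improve the exponents in Table 1 remains open.

## References

1. M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming, and P. T. Vuong. Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity. *Advances in Computational Mathematics*, 45:2771–2806, 2019.
2. Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *NeurIPS*, 2018.
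3. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.
4. E. H. Bergou, Y. Diouane, and V. Kungurtsev. Convergence and complexity analysis of a Levenberg–Marquardt algorithm for inverse problems. *Journal of Optimization Theory and Applications*, 185:927–944, 2020.
5. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.
6. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: First-order methods. *Mathematical Programming*, 185:315–355, 2021.
7. D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 178:503–558, 2019.
8. G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
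9. N. Marumo, T. Okuno, and A. Takeda. Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares. *Computational Optimization and Applications*, 84:833–874, 2023.
10. N. Marumo, T. Okuno, and A. Takeda. Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence. arXiv:2204.12016, 2022.
11. N. Marumo and A. Takeda. A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891, 2026.
12. Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
13. K. Ueda and N. Yamashita. On a global complexity bound of the Levenberg–Marquardt method. *Journal of Optimization Theory and Applications*, 147:443–453, 2010.
14. N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. In *Topics in Numerical Analysis*, pages 239–249. Springer, 2001.
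15. N. Yudin and A. Gasnikov. Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
16. J. Zhang and M. Hong. First-order algorithms without Lipschitz gradient: A sequential local optimization approach. arXiv:2010.03194, 2020.
17. D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. In *ICML*, 2019.

## Appendix A Inequalities for the analysis

The following consequences of Assumption 1 are standard; see [12, Theorem 2.1.5] and the proof of [12, Lemma 1.2.3]. For $y,y'\in\mathbb R^n$ and $x,x'\in\operatorname{dom}g$,

$$
\frac{\|\nabla h(y')-\nabla h(y)\|^2}{2L_h}\le h(y')-h(y)-\langle\nabla h(y),y'-y\rangle\le\frac{L_h}2\|y'-y\|^2,\tag{A.1}
$$

$$
\|\nabla h(y)\|^2\le2L_h\big(h(y)-\inf h\big),\tag{A.2}
$$

$$
\|c(x')-c(x)-\nabla c(x)(x'-x)\|\le\frac{L_c}2\|x'-x\|^2.\tag{A.3}
$$

## Appendix B Proof of Proposition 3.2

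The function $\bar H:=\bar H_{k,\mu}$ is $\mu$-strongly convex, and its gradient is Lipschitz with constant $\bar L:=\mu+L_h\|J_k\|^2$. Round $j$ of Algorithm 2 uses $O(2^j)$ calls, and the rest of the trial uses $O(1)$. It therefore suffices to show that round $j$ succeeds whenever $L=4^j\mu\ge\bar L$.

We use the following result [3, Theorem 4.4]. Let $\Phi$ be a convex composite function with minimizer $z^*$, whose smooth part has an $L'$-Lipschitz gradient. After $N$ steps from $z$ with step size $1/L'$, FISTA has objective gap at most $2L'\|z-z^*\|^2/(N+1)^2$. If $\Phi$ is $\mu'$-strongly convex, the distance to $z^*$ is therefore multiplied by at most $2\sqrt{L'/\mu'}/N$.

For $\Phi_i$ we may take $L'=4L$ and $\mu'=4^i\mu$. With $N=2^{j-i+8}$, the factor is $\theta:=1/64$. Let $z_i^*$ minimize $\Phi_i$, and put $r_0:=\|x_k-z_0^*\|$.

The inequalities $\Phi_i(z_i^*)\le\Phi_i(z_{i-1}^*)$ and $\Phi_{i-1}(z_{i-1}^*)\le\Phi_{i-1}(z_i^*)$ imply $\|z_i-z_i^*\|\le\|z_i-z_{i-1}^*\|$. By induction,

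$$
\|z_i-z_i^*\|\le\theta^ir_0,\qquad\|z_{i+1}-z_i^*\|\le\theta^{i+1}r_0\qquad(0\le i\le j).
$$

Hence $\|z_l^*-z_{l-1}^*\|\le2\theta^lr_0$ for $1\le l\le j$. Summing gives $\|z_j^*-z_i\|\le2\theta^ir_0$ for $1\le i\le j$. The optimality of $z_j^*$ yields

$$
v:=\sum_{i=1}^j4^i\mu(z_i-z_j^*)\in\partial\Phi_0(z_j^*),\qquad\|v\|\le2\mu r_0\sum_{i\ge1}16^{-i}=\frac{2\mu r_0}{15}.
$$

The maps $\mathcal G:=I-\nabla\bar H/L$ and $\mathcal T:=\operatorname{prox}_{g/L}\circ\,\mathcal G$ are nonexpansive. Since $z_j^*=\operatorname{prox}_{g/L}(\mathcal G(z_j^*)+v/L)$, we have $L\|z_j^*-\mathcal T(z_j^*)\|\le\|v\|$.

The pair in Step 3 satisfies $p\in\partial g(x)$ and $p+\nabla\bar H(x)=L(\mathcal G(z)-\mathcal G(x))$. Therefore

$$
\|p+\nabla\bar H(x)\|\le L\|z-\mathcal T(z)\|\le2L\theta^{j+1}r_0+\|v\|\le\Big(\frac1{32}+\frac2{15}\Big)\mu r_0\le\frac{\mu r_0}3.
$$

Strong convexity gives $\|x-z_0^*\|\le r_0/3$, so $\|x-x_k\|\ge2r_0/3$. Thus (3.1) holds. ∎

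## Appendix C Proofs for Section 5

### C.1 Proof of Lemma 5.2

**Case $m=1$.** We use the function of Carmon, Duchi, Hinder, and Sidford [5]:

$$
f_T(y):=-\Psi(1)\Phi(y_1)+\sum_{i=2}^T\big[\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\big].
$$

Here $\Phi(s):=\sqrt e\int_{-\infty}^se^{-\xi^2/2}d\xi$. The function $\Psi$ equals $\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $0$ otherwise.

By [5, Lemmas 1–3], $\|\nabla f_T\|\le23\sqrt T$, the gradient is Lipschitz with an absolute constant, and $\|\nabla f_T(y)\|>1$ whenever $|y_T|<1$. The bounds $0\le\Psi<e$ and $0<\Phi<\sqrt{2\pi e}$ give $|f_T|\le12T$. Property (c) holds because $\Psi$ vanishes near $0$. So $\varphi:=f_T-12T$, $A:=0$, and $\beta:=0$ have all the required properties.

**Case $m>1$.** Let $\Pi(s):=\int_0^s\max\{0,2-2|\xi-1|\}\,d\xi$ and $\varphi(y):=-\sum_i\Pi(y_i)$. Both $\Pi$ and $\Pi'$ take values in $[0,2]$. Moreover, $\Pi'$ is $2$-Lipschitz and $\Pi'(0)=0$. This gives (b) and (c). We also have

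$$
s-\Pi'(s)=-|s|\qquad(s\le1).\tag{C.1}
$$

With the convention $y_0:=1$, consider the nonnegative quadratic

$$
q_0(y):=\frac{m^2}2\sum_{i=1}^T(y_i-y_{i-1})^2+\frac12\sum_{i=1}^Ty_i^2.
$$

Its Hessian $B$ is tridiagonal, with $I\preceq B\preceq5m^2I$. Cholesky factorization in reversed coordinate order gives $B=A^\top A$, with $A$ invertible and lower bidiagonal. Put $\beta:=m^2/A_{11}$. Then $A^\top(\beta\mathbf e_1)=m^2\mathbf e_1$, and so

$$
q_0(y)=\tfrac12\|Ay-\beta\mathbf e_1\|^2+\tfrac12(m^2-\beta^2).
$$

Since $q_0\ge0$, we get $|\beta|\le m$. This proves (a) and shows that $\nabla q=\nabla q_0+\nabla\varphi$.

For (d), let $y_T=0$, and let $j\in\{0,\dots,T-1\}$ be the largest index with $y_j\ge1$. Define $\zeta(s):=s/(9m^2+s^2)$. Put $\xi_i:=\zeta(i-j)$ for $i>j$, and $\xi_i:=0$ for $i\le j$.

For $s\ge1$, a direct calculation gives

$$
\zeta(s+1)-2\zeta(s)+\zeta(s-1)=\frac{2(s^2-27m^2-1)}{\big((s+1)^2+9m^2\big)\big((s-1)^2+9m^2\big)}\,\zeta(s).
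$$

The fraction has absolute value at most $6/(9m^2)\le1/m^2$. Using (C.1), summation by parts, and $y_T=0$, we obtain

$$
\begin{aligned}
\langle\nabla q(y),\xi\rangle
&=m^2\sum_{i=j+1}^T(y_i-y_{i-1})(\xi_i-\xi_{i-1})-\sum_{i=j+1}^T|y_i|\xi_i\\
&=-m^2y_j\xi_{j+1}-\sum_{i=j+1}^{T-1}\Big[m^2y_i(\xi_{i+1}-2\xi_i+\xi_{i-1})+|y_i|\xi_i\Big]\\
&\le-\frac{m^2}{9m^2+1}\le-\frac1{10}.
\end{aligned}
$$

Finally, $\|\xi\|^2\le\int_0^\infty(9m^2+s^2)^{-1}ds\le1/m$. The Cauchy–Schwarz inequality gives (d). ∎

### C.2 Proof of Lemma 5.3

In this proof, $\lesssim$ hides absolute constants, and $\operatorname{lip}$ denotes the local Lipschitz modulus at a point. A uniform bound on this modulus is a global Lipschitz bound.

**The map $W$.** We have $W(x)=R\,W_1(x/R)$, where $W_1(x):=z-z/(1+\|x\|^2)$. For $i=0,1,2$, the $i$th derivative of $(1+\|x\|^2)^{-1}$ has norm $\lesssim(1+\|x\|)^{-2-i}$. By the product rule, the first two derivatives of $W_1$ are bounded by absolute constants. Therefore

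$$
\|\nabla W\|\lesssim1,\qquad\operatorname{lip}\nabla W\lesssim1/R,\qquad W(0)=0,\qquad\nabla W(0)=0.
$$

**The block $c^{(1)}$.** Its Jacobian is $\sqrt\ell\,VAU^\top\nabla W$, and $\sqrt\ell\|A\|\le3R$. Hence $\operatorname{lip}\nabla c^{(1)}\lesssim1$ and $\nabla c^{(1)}(0)=0$. Since $T\ge R^2\ge m^2$, we also have $\|c^{(1)}(0)\|\le1$.

**The block $c^{(2)}$.** By Lemma 5.2(b), the function $\phi(x):=\varphi(Y(x))/T$ satisfies

$$
|\phi|\lesssim1,\qquad\|\nabla\phi\|\lesssim\sqrt\ell,\qquad\operatorname{lip}\nabla\phi\lesssim\ell+\sqrt\ell/R\lesssim\ell.
$$

The product $\chi(t/R)\phi(x)$ satisfies the same bounds, and it vanishes for $t\le R/2$.

Put $\vartheta:=(1+t^2)^{a/2}\ge1$. For $t\ge R/2$, we have $\ell\le2\vartheta$. The first two derivatives of $(1+t^2)^a$ are $\lesssim\vartheta$, because $a\le1$. Those of $r(t/R)$ are $\lesssim1$. Thus, at every point,

$$
Q\ge\vartheta^2,\qquad\|\nabla Q\|\lesssim\vartheta,\qquad\operatorname{lip}\nabla Q\lesssim\vartheta.
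$$

It follows that

$$
\|\nabla c^{(2)}\|=\frac{\|\nabla Q\|}{\sqrt{2Q}}\lesssim1,\qquad
\operatorname{lip}\nabla c^{(2)}\le\frac{\operatorname{lip}\nabla Q}{\sqrt{2Q}}+\frac{\|\nabla Q\|^2}{(2Q)^{3/2}}\lesssim1.
$$

At the origin, $Q(0)=C_0+2$ and $\|\nabla Q(0)\|=1/R$.

**The assumptions.** We have $L_h=1$, $\|p_0\|\le1$, $|\pi'(0)|\le1$, and $|\pi''|\le2$. Together with the bounds above, these give Assumption 1(a), (b), and (d). By (5.2), $F\ge0$ and $F(0)\le C_0+3$, which gives (c).

If the class requires (G), then $g=0$. If it requires (H), then $h\ge0$ and $h(c(0))\le C_0+3$. If it requires (J), then $m=1$ and $a\le1/2$. In that case $c^{(1)}=0$ and $|\pi'|\le1$, so $\|\nabla c\|\lesssim1$ everywhere. ∎

## Appendix D Proof of Theorem 6.1

All $O$-constants below are independent of $k$, and $k$ is sufficiently large. Let $x_k^*$ be a point of the closed set $X^*$ nearest to $x_k$, and put $d_k:=\|x_k-x_k^*\|$. Since $F^*=\inf g+\inf h$, inequality (A.2) gives

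$$
\|\nabla h(c(x))\|^2\le2L_h(F(x)-F^*)\qquad(x\in\operatorname{dom}g).\tag{D.1}
$$

In particular, $\nabla h(c(x_k^*))=0$. By (D.1) and Assumption 2(c), each of $\lambda_k$, $\ell_k$, and $d_k$ is $O(\sqrt{\delta_k})$.

The convexity of $g$ and $h$, together with (A.3), gives

$$
\delta_k\le\nu_kd_k+\frac{L_c}2\lambda_kd_k^2=O(\nu_k\sqrt{\delta_k})+O(\delta_k^{3/2}).
$$

Since $\delta_k\to0$, we obtain

$$
\sqrt{\delta_k}=O(\nu_k),\qquad d_k=O(\nu_k).\tag{D.2}
$$

By the proof of Theorem 4.3, there are infinitely many stages and $\tau_k\to0$. Let iteration $k$ start a stage. Its first trial has $\tau=\nu_k$ and $\mu=\rho\nu_k$. Define $u,w,e$ as in Lemma 3.1, and put $\bar\delta:=g(x)+h(w)-F^*\ge0$.

Strong convexity and (3.1) give $\bar F_{k,\mu}(x)\le\bar F_{k,\mu}(x_k^*)+\frac\mu8\|u\|^2$. Bounding the right-hand side by (A.1), (A.3), and $\nabla h(c(x_k^*))=0$, we find

$$
\bar\delta+\frac{3\mu}8\|u\|^2\le\frac\mu2d_k^2+\frac{L_hL_c^2}8d_k^4.\tag{D.3}
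$$

By (D.2), $d_k=O(\mu)$, and so $\|u\|=O(d_k)$.

We next show that this trial passes (T1). If $\mu\ge8\ell_k$, this follows from Lemma 3.1. Otherwise $\mu=O(\sqrt{\delta_k})$, and (D.3) gives $\bar\delta+\mu\|u\|^2=O(\delta_k^{3/2})$. By (A.2), $\|\nabla h(w)\|^2\le2L_h\bar\delta$. Hence (A.1) gives

$$
F(x)-F^*+\frac\mu4\|u\|^2\le2\bar\delta+L_h\|e\|^2+\frac\mu4\|u\|^2=O(\delta_k^{3/2}).
$$

The right-hand side is at most $\delta_k$ for large $k$, so (T1) holds in this case too.

Now $F(x)\le F(x_k)$, so (D.1) and (D.2) give $\|\nabla h(c(x))\|=O(\nu_k)$. Inserting this and $\|u\|=O(\nu_k)$ into (3.3) yields $\nu=O(\nu_k^2)$. Since $\nu_k=\tau$ is small, $\nu\le\tau/2$. The trial is therefore accepted, and iteration $k+1$ starts a new stage.

By induction, all later iterations behave in the same way. Thus $\nu_{k+1}=O(\nu_k^2)$, $\nu_{k+1}\le\nu_k/2$, and $\|x_{k+1}-x_k\|=O(\nu_k)$. Summing the steps shows that $x_k$ converges to a point $x^*$ with $\|x_k-x^*\|=O(\nu_k)$. Since $d_k\to0$, we have $x^*\in X^*$. The bound on the objective values is (D.2). ∎
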